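# Minimax estimation of dynamic superhedging strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who has observed $N$ returns of $d$ assets must hedge a path-dependent claim over the next $T$ periods, using no more capital than its true superhedging price. We determine how small she can make the probability of a shortfall when the law of the i.i.d. returns is unknown and the claim is merely measurable. For fixed $d\ge2$ and $N\ge C_dT\log^2T$, the minimax probability is of exact order $T\log T/N$. By comparison, the plugin estimator can be inconsistent, and using a separate sample for each date gives the bound $T^2/N$. The optimal rate is attained by two new estimators which reuse the data at every date. We show that the logarithm cannot be avoided, even by an agent who knows the price. We also obtain finite sample bounds for the price itself and extend the first estimator to traded options and to a class of Markovian returns.

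## 1. Introduction

The superhedging price of a liability is the least capital from which trading can cover it with certainty. Both the price and the hedge depend on the law $\mathbb P$ of the returns, which is seen only through historical data. Obłój and Wiesel [15] initiated the statistical study of this problem. In one period they proved consistency of the plugin estimator and of more robust alternatives. They obtained convergence rates for one asset and regular payoffs, and convergence of strategies along subsequences. Their multiperiod results are asymptotic and concern i.i.d. returns.

This leaves a basic question for anyone who uses such an estimator. If an agent computes her capital and her dynamic strategy from $N$ past returns, how likely is the hedge to fail during the next $T$ periods? Some failures are unavoidable, because the future may contain returns unlike any in the sample. We ask for the best guarantee that holds for every law and every claim, when the capital never exceeds the true price.

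In one period the hedge solves a linear programme with sampled constraints, and the scenario approach of Calafiore and Campi [7] gives the bound $(d+1)/(N+1)$; see [6] for an application to portfolios. In several periods there is a new difficulty. The liability to be hedged at each date is a continuation value, which is itself estimated and may depend on every observation. One can restore independence by giving each date its own part of the sample. Each of the $T$ dates then has only $N/T$ observations, and the bound becomes $(d+1)T^2/N$.

Our main result, Theorem 2.2, shows that for fixed $d\ge2$ the true rate is
$$\frac{T\log T}{N}.$$
Thus a small shortfall probability $\varepsilon$ requires about $\varepsilon^{-1}\log T$ histories of the length of the contract, however complicated the contract is.

The proof has three parts. We first introduce a *nested estimator*, whose strategy responds to an adverse return by discarding some observations, and we show that it rarely runs out of them. This gives the rate $dT\log N/N$. We then replace $\log N$ by $\log T$ by combining many hedges through a self-financing substitute for a majority vote. Finally, we construct a market in which the agent must repeatedly bet that some unobserved return is impossible. This shows that $\log T$ is necessary.

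To our knowledge, no minimax rate was previously available for this problem. The closest results come from multistage scenario optimisation. Vayanos, Kuhn and Rustem [16] restrict strategies to parametric decision rules, and their bounds depend on the number of parameters. Maggioni et al. [14] attach recourse variables to sampled paths and certify the first decision, without constructing a strategy away from those paths. Kariotoglou, Margellos and Lygeros [13] treat recursive programmes either with fresh samples at each stage, which corresponds to the splitting above, or with a shared sample and a bound in the total number of decision variables. In our problem the decisions are arbitrary functions of the path. On the financial side, Biagini, Gonon and Reitsam [3] approximate superhedging prices through quantile hedging and neural networks, and Zhang [18] gives finite tree representations when the support is a finite union of boxes.

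We borrow several tools from learning theory and geometry. Lemma A.2 is a localised form of the double sampling bound in [4]. Lemma A.3 adapts the argument of Aden-Ali, Høgsgaard, Larsen and Zhivotovskiy [1] on the common errors of two learners. Radon points were used to aggregate predictors in [12], and orderings with few crossings come from Chazelle and Welzl [8]. The use of unobserved atoms to force a logarithm is familiar from lower bounds for proper learning [2, 5].

Section 2 states the main result and discusses the two obvious estimators. Section 3 studies the nested estimator and Section 4 improves it for large samples. Section 5 gives the lower bounds. Short proofs appear in the text and the others in Appendix A.

**Notation.** We put $\mathcal X=\mathbb R^d_+$. Positions $H$ are row vectors, returns are column vectors, and $1$ also denotes the vector of ones. Condition NA$(\mathbb P)$ means that $H(r-1)\ge0$ $\mathbb P$-a.s. implies $H(r-1)=0$ $\mathbb P$-a.s. We write $\Pr$ and $\mathbb E$ for probability and expectation over all sources of randomness. Positive constants $c,C$ are universal, $C_d$ depends only on $d$, and all may change between occurrences.

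## 2. The hedging problem

### 2.1. The minimax rate

We observe returns $r_1,\dots,r_N$ and then trade against future returns $y_1,\dots,y_T$. Unless stated otherwise, all of these are i.i.d. with an unknown law $\mathbb P$ on $\mathcal X$.

A *claim* is a sequence $G=(G_t)_{t=0}^T$ of Borel functions $G_t:\mathcal X^t\to\mathbb R$. A capital $x$ and a strategy $H=(H_t)_{t=1}^T$, with $H_t:\mathcal X^{t-1}\to\mathbb R^d$ Borel, generate the wealth
$$W_t=x+\sum_{s=1}^tH_s(y_{1:s-1})(y_s-1).$$
A *shortfall* occurs if $W_t<G_t(y_{1:t})$ for some $t\in\{0,\dots,T\}$. The superhedging price is
$$\pi^{\mathbb P}(G)=\inf\{x\mid \exists H\text{ such that }\mathbb P^{\otimes T}(\text{shortfall})=0\}.$$

This covers American options and margin requirements. A European claim $g\ge0$ corresponds to $G=(0,\dots,0,g)$, and under NA$(\mathbb P)$ we recover its usual superhedging price. Counting intermediate insolvency as a shortfall matters, since otherwise doubling strategies could make the shortfall probability small.

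**Definition 2.1.** A *hedging rule* for $G$ assigns a pair $(\hat x,\hat H)$ measurably to $r_1,\dots,r_N$ and, possibly, an independent random seed. It is *affordable* if $\hat x\le\pi^{\mathbb P}(G)$ a.s. for every $\mathbb P$ satisfying NA$(\mathbb P)$. The minimax shortfall probability is
$$\mathcal R(N,T,d)=\sup_G\ \inf_{\text{affordable rules}}\ \sup_{\mathbb P:\ \mathrm{NA}(\mathbb P)}\ \Pr(\text{shortfall}).$$

**Theorem 2.2.** *Let $N,T\ge2$.*

*(i) If $d\ge2$ and $N\ge C_dT\log^2T$, then*
$$c\,\frac{T\log T}{N}\ \le\ \mathcal R(N,T,d)\ \le\ C_d\,\frac{T\log T}{N}.$$
*The upper bound also holds for $d=1$.*

*(ii) If $d\ge2$, $T\ge d^4$ and $N\ge CdT\log^2N$, then*
$$c\,\frac{dT\log T}{N}\ \le\ \mathcal R(N,T,d)\ \le\ C\,\frac{dT\log N}{N}.$$

Part (ii) identifies the dependence on $d$ as well, whenever $N$ is at most a fixed power of $T$. We deduce the theorem from Theorems 3.2, 4.2 and 5.1 at the end of Section 5.

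### 2.2. The plugin estimator and sample splitting

The plugin estimator is $\pi^{\hat{\mathbb P}_N}(G)$, where $\hat{\mathbb P}_N$ is the empirical measure. Its scenario tree contains paths on which one observation is repeated. Such paths can be impossible under $\mathbb P^{\otimes T}$.

**Example 2.3.** Let $d=1$, $T=2$, let $\mathbb P$ be uniform on $[0,2]$, and consider the European claim $g=\mathbf 1_{\{y_1=y_2\}}$. Its price is zero.

For large $N$ the sample contains points below $1/2$ and above $3/2$. After a first return $r_i$, a two-point martingale measure on the sample can therefore give mass at least $1/(1+2|r_i-1|)$ to a repetition of $r_i$. In the first period, use the observations nearest to $1$ on either side. It follows that the plugin estimator converges a.s. to $1$. In particular, the multiperiod consistency theorem in [15, Section 7], stated for Borel payoffs, needs a regularity assumption.

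All our estimators are built from one operation. Consider finitely many constraints
$$\ell(1)\ge\gamma,\qquad \ell(z_i)\ge v_i$$
on an affine function $\ell(r)=x+H(r-1)$. The *cheapest* solution minimises first $x$ and then $|H|$. It exists and is unique, because the linear programme is feasible and bounded below. It is a semialgebraic, hence Borel, function of the constraints. To *follow* $\ell$ means to hold its slope $H$.

To split the sample, take disjoint blocks $B_1,\dots,B_T$ of $L$ observations each and put $U^0_T=G_T$. For $h\in\mathcal X^t$, $t<T$, let $\ell^0_t(h;\cdot)$ be the cheapest affine function with
$$\ell(1)\ge G_t(h),\qquad \ell(r)\ge U^0_{t+1}(h,r)\quad(r\in B_{t+1}),\tag{2.1}$$
and set $U^0_t(h)=\ell^0_t(h;1)$. An agent with wealth at least $U^0_t$ who follows $\ell^0$ keeps her wealth at or above $U^0$ until a *breach* occurs, that is, until
$$\ell^0_t(y_{1:t};y_{t+1})<U^0_{t+1}(y_{1:t+1}).\tag{2.2}$$
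The following is the bound of [7], applied date by date.

**Proposition 2.4.** *We have $U^0_0\le\pi^{\mathbb P}(G)$ a.s., and the probability that a breach ever occurs is at most $(d+1)T/(L+1)$.*

## 3. The nested estimator

### 3.1. A finite sample guarantee

We now use the whole sample at every date, but require the indices of the observations to decrease along each scenario. For $0\le n\le N$ put $V^n_T=G_T$. For $h\in\mathcal X^t$, $t<T$, let $a^n_t(h;\cdot)$ be the cheapest affine function $\ell$ with
$$\ell(1)\ge G_t(h),\qquad \ell(r_i)\ge V^{i-1}_{t+1}(h,r_i)\quad(1\le i\le n),\tag{3.1}$$
and set $V^n_t(h)=a^n_t(h;1)$. Then $V^n_t\ge G_t$, the function $V_t^n$ depends only on $r_1,\dots,r_n$, and it is nondecreasing in $n$. The *nested estimator* is
$$\tilde\pi_N(G)=V^N_0 .$$

Its strategy keeps track of a *level* $n_t$, the number of observations against which the agent is still hedged. She starts with capital $\tilde\pi_N(G)$ and level $n_0=N$. At date $t$ she follows $a^{n_t}_t(y_{1:t};\cdot)$. After observing $y_{t+1}$ she sets
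$$n_{t+1}=\max\{0\le m\le n_t\mid V^m_{t+1}(y_{1:t+1})\le a^{n_t}_t(y_{1:t};y_{t+1})\}.\tag{3.2}$$
If this set is empty, the level becomes $-1$ permanently and she stops trading. By induction, $W_t\ge V^{n_t}_t\ge G_t$ as long as $n_t\ge0$.

Since (3.1) respects the order in which the data arrived, we can allow some dependence.

**Assumption 3.1.** The sequence $r_0,r_1,r_2,\dots$ is a Markov chain with arbitrary initial law and transition kernel $k(r,s)\mathbb P(ds)$, where $1/\kappa\le k\le\kappa$. The future returns are $y_t=r_{N+t}$.

The i.i.d. case is $\kappa=1$. In general, the conditional law of $y_{1:T}$ given the data is equivalent to $\mathbb P^{\otimes T}$, so the superhedging price is still $\pi^{\mathbb P}(G)$. The estimator does not use $\kappa$.

**Theorem 3.2.** *Under Assumption 3.1, $\tilde\pi_N(G)\le\pi^{\mathbb P}(G)$ a.s. for every claim $G$. Let $N\ge2$, $\delta\in(0,1)$ and*
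$$A=2\kappa^2\log_2\frac{2\kappa N^3(d+1+2N)^{d+1}}{\delta}.$$
*If $N\ge6AT\log N$, then with probability at least $1-\delta$ the nested strategy satisfies*
$$\Pr(\text{shortfall}\mid r_1,\dots,r_N)\le\frac{13AT}{N}.$$

The reason is that the continuation value at level $n-j$ does not depend on the last $j$ observations used at level $n$. These observations certify that the level falls by more than $j$ with probability at most $A/j$. A date therefore consumes only about $A\log N$ observations on average.

### 3.2. Consistency and traded options

Let $\pi^{\mathbb P}_\varepsilon(G)$ be the infimum of the capitals from which some strategy has $\mathbb P^{\otimes T}(\text{shortfall})\le\varepsilon$. This is a version of the quantile hedging price of Föllmer and Leukert [9].

**Corollary 3.3.** *If $\kappa=1$ and $N\ge6AT\log N$ in Theorem 3.2, then with probability at least $1-\delta$*
$$\pi^{\mathbb P}_{13AT/N}(G)\le\tilde\pi_N(G)\le\pi^{\mathbb P}(G).$$
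*For any $\kappa$, Assumption 3.1 and NA$(\mathbb P)$ imply $\tilde\pi_N(G)\uparrow\pi^{\mathbb P}(G)$ a.s. for every claim $G$.*

The nested estimator thus removes the defect seen in Example 2.3. For kernels as in Assumption 3.1, it also provides the consistent multiperiod estimator for Markovian returns that was left open in [15, Section 7].

Suppose next that $M$ options can be bought or sold at time zero. Let the Borel function $F_t:\mathcal X^t\to\mathbb R^M$ describe the net gains credited to them at time $t$, with $F_0=0$. A static position $\lambda$ changes the claim to $G-\lambda F$.

**Corollary 3.4.** *Let the returns be i.i.d. and $n=\lfloor N/(M+2)\rfloor\ge2$. Define $A$ with $n$ in place of $N$ and $\kappa=1$, and suppose $n\ge6AT\log n$. There is a semi-static hedging rule whose capital is a.s. at most $\inf_\lambda\pi^{\mathbb P}(G-\lambda F)$ and whose conditional shortfall probability is at most $13AT/n$, with probability at least $1-(M+2)\delta$.*

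## 4. An improved estimator for large samples

When $N$ is much larger than $T$, the factor $\log N$ in Theorem 3.2 is too large. It arises because a hedge may be exposed to an unusually large gap in the data. Hedges computed from different subsamples are unlikely to be exposed to the same gap, which suggests a vote among them. The median of several wealth processes is not a wealth process, however, so we need a substitute.

**Lemma 4.1.** *Let $\ell^1,\dots,\ell^K$ be affine functions on $\mathbb R^d$, with $K\ge d+3$. There are a partition of $\{1,\dots,K\}$ into groups of size at most $2d+5$, and affine functions $\bar\ell^1,\dots,\bar\ell^K$, such that for every $r$:*

*(a) for each $k$, we have $\bar\ell^k(r)\ge\ell^j(r)$ for at least two indices $j$ in the group of $k$;*

*(b) with $s=\lceil C_dK^{1-1/(d+2)}\rceil$, the increasing rearrangements of the values at $r$ satisfy*
$$\ell_{(i-s)}(r)\le\bar\ell_{(i)}(r)\le\ell_{(i+s)}(r),$$
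*each inequality holding whenever its indices lie in $\{1,\dots,K\}$.*

*Proof.* We use the following consequence of the spanning path theorem of Chazelle and Welzl [8]. Any $K$ points of $\mathbb R^{d+1}$ can be ordered so that every halfspace separates at most $C_dK^{1-1/(d+2)}$ consecutive pairs. Repeated points are listed consecutively.

Order the coefficient vectors of the $\ell^k$ in this way, and cut the list into consecutive groups of sizes between $d+3$ and $2d+5$. By Radon's theorem, each group has two disjoint subsets whose convex hulls meet. Choose a common point and call it $\bar\ell^k$ for every $k$ in the group. This gives (a).

A group lying entirely inside or entirely outside the halfspace $\{\ell:\ell(r)\le w\}$ has its Radon point on the same side. Hence $\#\{k:\ell^k(r)\le w\}$ and $\#\{k:\bar\ell^k(r)\le w\}$ differ by at most $s$ for every $w$, which gives (b). All choices can be made semialgebraically, and so measurably. ∎

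Let $K=2^q-1$ be the smallest number of this form with $K\ge d+3$ and $2sT^2\le K$. Then $K\le C_dT^{2d+4}$. We construct the estimator in three stages.

*Subsamples.* From one half of the data form blocks $B_1,\dots,B_T$ of size $L=\lfloor N/(2T)\rfloor$, and compute $U^0$ and $\ell^0$ by (2.1). From the other half form $2^q$ cells of size $\lfloor N/2^{q+1}\rfloor$, indexed by $\mathbb F_2^q$. Identify $\{1,\dots,K\}$ with the nonzero linear forms on $\mathbb F_2^q$, and let $Z^k$ be the union of the cells on which $k$ equals one. Provided the cells are nonempty, the number of observations in $Z^j$ but not in $Z^k$ is the same for all $j\ne k$, and is at least $N/16$.

*Base hedges.* For $1\le k\le K$ put $U^k_T=G_T$. Let $\ell^k_t(h;\cdot)$ be the cheapest affine function with
$$
\begin{aligned}
\ell(1)&\ge U^0_t(h),\\
\ell(r)&\ge U^k_{t+1}(h,r)&&(r\in B_{t+1}),\\
\ell(r)&\ge U^0_{t+1}(h,r)&&(r\in Z^k),
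\end{aligned}\tag{4.1}
$$
and set $U^k_t(h)=\ell^k_t(h;1)$. A *$k$-breach* is the event (2.2) with $k$ in place of $0$. The last constraint is designed so that, after a $k$-breach, hedge $k$ can usually still afford to switch to hedge $0$.

*Aggregation.* The agent simulates $K$ accounts. Each starts with the capital
$$\bar\pi_N(G)=\max_{1\le k\le K}U^k_0$$
and is initially *active*. At each date $t<T$ she proceeds as follows, breaking ties by index.

1. If a $k$-breach has occurred for some $k\ge1$, she retires all active accounts. Otherwise she retires the $2s$ poorest active accounts.
2. She applies Lemma 4.1 to the functions $\ell^k_t(y_{1:t};\cdot)$, $1\le k\le K$. The $i$-th poorest remaining active account follows the function $\bar\ell^k$ with the $i$-th smallest value at $1$.
3. All retired accounts follow $\ell^0_t(y_{1:t};\cdot)$.

She trades according to one account, chosen uniformly at random at time zero.

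**Theorem 4.2.** *Let the returns be i.i.d., $T\ge2$ and $N\ge C_dT^{4d+14}$. For every $\mathbb P$ and $G$ we have $\bar\pi_N(G)\le\pi^{\mathbb P}(G)$ a.s., and the aggregated strategy satisfies*
$$\Pr(\text{shortfall})\le C_d\frac{T\log T}{N}.$$

## 5. Lower bounds

**Theorem 5.1.** *(i) For all $N,T,d\ge1$,*
$$\mathcal R(N,T,d)\ge\tfrac1{32}\min\{1,dT/N\}.$$

*(ii) If $d\ge2$ and $T\ge d^4$, then for all $N\ge1$,*
$$\mathcal R(N,T,d)\ge c\min\{1,dT\log T/N\}.$$

Each bound is proved on a finite family of finitely supported, arbitrage-free laws that all give the claim the same price. Knowing the price therefore does not help.

*Proof of (i).* Put $p=1/(2\max\{N,dT\})$, $\alpha_1=1/2$ and $\alpha_{-1}=1/4$. For $\theta\in\{-1,1\}^d$, let $\mathbb P_\theta$ give mass $p/2$ to each point $1\pm\alpha_{\theta_j}e_j$ and the remaining mass to $1$.

Define a European claim as follows. If the first return different from $1$ is $1+\sigma\alpha_\vartheta e_j$, with $\sigma,\vartheta\in\{-1,1\}$, it pays $1+\sigma\vartheta$. Otherwise it pays $1$. Under $\mathbb P_\theta$ it is replicated from capital $1$ by holding $\theta_j/\alpha_{\theta_j}$ in asset $j$ until the first move.

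Draw $\theta$ uniformly. Consider the event that asset $j$ never moves in the data and that the only future move is a move of asset $j$ at time $t$. Its probability is
$$(1-p)^Np(1-dp)^{T-1}\ge p/4.$$
Given this event, the position $\hat H^j_t$ is independent of the uniformly distributed pair $(\theta_j,\sigma)$. So with conditional probability at least $1/4$ we have $\sigma=\theta_j$ and $\sigma\hat H_t^j\le0$. The final wealth is then at most $1$, while the claim pays $2$. These $dT$ events are disjoint, which gives the bound $dTp/16$. ∎

**Remark 5.2.** Suppose that the returns at different dates may have different laws and that we observe $N/T$ complete paths. The same proof, with an independent $\theta$ for each date, gives the lower bound $\frac1{32}\min\{1,dT^2/N\}$. Sample splitting is optimal in that model. The improvement in Theorem 2.2 comes from the fact that all dates share one law.

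The construction for (ii) is longer, and we describe its idea here. The agent carries a debt which falls due whenever a rare shock occurs, so she must insure against shocks. On ordinary days the insurance loses money and the debt grows. One of many possible shocks has probability zero, and leaving it uninsured keeps the debt within its permitted limit. Insuring all shocks makes the debt grow too fast.

An affordable rule must therefore leave shocks uninsured throughout the life of the contract. There are polynomially many candidates in $T$. Each real shock can then have probability of order $\log T/N$ while several of them remain unobserved, so the agent cannot identify the impossible one.

*Proof of Theorem 2.2.* Theorem 3.2 with $\kappa=1$ and $\delta=1/N$ gives
$$\mathcal R(N,T,d)\le CdT\log N/N\qquad\text{whenever }N\ge CdT\log^2N.$$
Together with Theorem 5.1(ii), this proves (ii).

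The upper bound in (i) follows from Theorem 4.2 when its condition on $N$ holds. Otherwise $\log N\le C_d\log T$, and the last display applies. The lower bound follows from Theorem 5.1(ii) if $T\ge d^4$. If $T<d^4$, then $\log T\le4d$ and Theorem 5.1(i) suffices. ∎

**Remark 5.3.** The proof of Theorem 5.1(ii) uses at least two assets and liabilities at intermediate dates. For $d=1$, or for European claims alone, our bounds differ by a factor $\log T$. A gap of at most this size also remains when $T\log T\ll N\ll T\log^2T$. Our results concern the amount of data, and for general claims the recursions have a computational cost exponential in $T$.

## Appendix A. Additional results and proofs

### A.1. Additional results and proofs for Section 2

The following is the support constraint lemma of the scenario approach [7].

**Lemma A.1.** *Let $\mathcal C_1,\dots,\mathcal C_n$ be polyhedra in $\mathbb R\times\mathbb R^M$ with a common point $(x,H)$ satisfying $x\ge\gamma$. Let $z_{-i}$ minimise first $x$ and then $|H|$ over $\{x\ge\gamma\}\cap\bigcap_{j\ne i}\mathcal C_j$. Then $z_{-i}\in\mathcal C_i$ for all but at most $M+1$ indices $i$.*

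*Proof.* Let $z$ be the minimiser under all the constraints. The points of $\{x\ge\gamma\}$ that are strictly better than $z$ form a convex set which misses $\bigcap_j\mathcal C_j$. By Helly's theorem it already misses the intersection of at most $M+1$ of the polyhedra. For every other index, $z_{-i}=z$. ∎

We also record a fact used for all three estimators. Suppose that the law of $(r_1,\dots,r_N)$ is absolutely continuous with respect to $\mathbb P^{\otimes N}$, and let $W$ be the wealth of any superhedge of $G$. Then, almost surely,
$$W_t(h)\ge G_t(h)\quad\text{for all }t\text{ and all }h\text{ made of observations with distinct indices}.\tag{A.1}$$
Moreover, $r\mapsto W_{t+1}(h,r)$ is affine and takes the value $W_t(h)$ at $1$.

*Proof of Proposition 2.4.* Let $h\in\mathcal X^t$ consist of observations with distinct indices, none from $B_{t+1},\dots,B_T$. By (A.1) and backward induction, $W_{t+1}(h,\cdot)$ is feasible in (2.1). Hence
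$$U^0_t(h)\le W_t(h).\tag{A.2}$$
If the price is finite, apply this at $t=0$ to a sequence of superhedges whose capitals tend to it. This proves the first assertion.

For fixed $h$, the function $U^0_{t+1}(h,\cdot)$ is independent of $B_{t+1}$. The points of $B_{t+1}$ together with $y_{t+1}$ are exchangeable. Lemma A.1 therefore bounds the probability of a breach at this step by $(d+1)/(L+1)$. Since $y_{1:t}$ is independent of the data, we can integrate over $h$ and sum over $t$. ∎

### A.2. Additional results and proofs for Section 3

Put $v=d+1$, and let $\dagger$ be a point outside $\mathcal X$.

**Lemma A.2.** *Let $f:\mathcal X\to\mathbb R$ be a fixed Borel function and let $Z_1,\dots,Z_n$ be i.i.d. with law $\mu$ on $\mathcal X\cup\{\dagger\}$. Let $\ell$ be any random affine function such that $F=\{r\in\mathcal X:f(r)>\ell(r)\}$ contains none of the $Z_i$. For every Borel set $B\subseteq\mathcal X$ and $u\ge8$,*
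$$\Pr\big(n\mu(F\cap B)>u\big)\le2\big(v+2n\mu(B)\big)^v\,2^{-u/2}.$$

*Proof.* Draw an independent second sample of size $n$. On the event in question, Chebyshev's inequality shows that more than $u/2$ of the new points lie in $F\cap B$ with conditional probability at least $1/2$.

Let $J$ be the number of the $2n$ points that lie in $B$. The sets $\{f>\ell\}$, with $\ell$ affine, form a class of VC dimension at most $v$ [17]. By Sauer's lemma they have at most $(1+J)^v$ traces on these points. Swap the $i$-th points of the two samples independently with probability $1/2$. A given trace with more than $u/2$ points falls entirely in the second sample with probability at most $2^{-u/2}$. The required probability is thus at most $2\,\mathbb E(1+J)^v\,2^{-u/2}$.

A binomial variable satisfies $\mathbb E[J\psi(J)]\le\mathbb E[J]\,\mathbb E[\psi(J+1)]$ for increasing $\psi\ge0$. Iterating gives $\mathbb E(1+J)^v\le(v+\mathbb EJ)^v$. ∎

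*Proof of Theorem 3.2.* Let $W$ be the wealth of a superhedge. By (A.1) and backward induction in (3.1), $V^n_t(h)\le W_t(h)$ whenever $h$ consists of observations with distinct indices greater than $n$. Taking $t=0$ gives $\tilde\pi_N(G)\le\pi^{\mathbb P}(G)$ a.s.

*Step 1: bad histories.* Put $u=A/\kappa^2\ge8$. Call $h\in\mathcal X^t$, $t<T$, *bad* if for some $0\le m<n\le N$,
$$\mathbb P\big(V^m_{t+1}(h,\cdot)>a^n_t(h;\cdot)\big)>\frac{\kappa u}{n-m}.\tag{A.3}$$
By (3.1) and monotonicity in the level, the set on the left contains none of $r_{m+1},\dots,r_n$.

Since $k\ge1/\kappa$, we can generate the chain by drawing each $r_i$ from $\mathbb P$ with probability $1/\kappa$, and from a residual kernel otherwise. Put $Z_i=r_i$ in the first case and $Z_i=\dagger$ in the second. Then $Z_{m+1},\dots,Z_n$ are i.i.d., are independent of $r_1,\dots,r_m$, and have law $\mathbb P/\kappa$ on $\mathcal X$.

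Fix $h$ and apply Lemma A.2 conditionally on $r_1,\dots,r_m$. Summing over the pairs $(m,n)$ gives
$$\Pr(h\text{ is bad})\le2N^2(v+2N)^v2^{-u/2}=\frac{\delta}{\kappa N}.$$

Let $\beta$ be the conditional probability, given the data, that some $y_{1:t}$ is bad. The conditional law of $y_{1:T}$ is at most $\kappa$ times the law of the chain started with $y_1\sim\mathbb P$, which does not depend on the data. Hence $\mathbb E\beta\le T\delta/N$. By Markov's inequality, $\beta\le T/N$ with probability at least $1-\delta$.

*Step 2: the level process.* Condition on the data. Put $\Delta_t=n_t-n_{t+1}$ if $y_{1:t}$ is not bad and $n_t\ge0$, and $\Delta_t=0$ otherwise. In the first case, for $1\le j\le n_t$, rule (3.2) shows that $\Delta_t>j$ exactly when
$$V^{n_t-j}_{t+1}(y_{1:t+1})>a^{n_t}_t(y_{1:t};y_{t+1}).$$
As (A.3) fails and $k\le\kappa$, this has conditional probability at most $A/j$. Also $\Delta_t\le n_t+1$. Summing the tails gives
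$$\mathbb E[\Delta_t\mid y_{1:t}]\le1+A(1+\log N)\le3A\log N,\qquad \mathbb E[\Delta_t^2\mid y_{1:t}]\le1+3AN.$$

A shortfall on a path without bad histories requires $\sum_t\Delta_t=N+1$. The conditional means sum to at most $N/2$. Chebyshev's inequality for the compensated sum therefore gives
$$\Pr(\text{shortfall}\mid r_1,\dots,r_N)\le\beta+\frac{4T(1+3AN)}{N^2}.$$
When $\beta\le T/N$, this is at most $13AT/N$. ∎

*Proof of Corollary 3.3.* The first assertion follows directly from Theorem 3.2. For general $\kappa$, the conditional law of the future dominates $\kappa^{-T}\mathbb P^{\otimes T}$. Taking $\delta=1/N$ and using monotonicity in $N$, we obtain
$$\lim_{\varepsilon\downarrow0}\pi^{\mathbb P}_\varepsilon(G)\le\lim_{N\to\infty}\tilde\pi_N(G)\le\pi^{\mathbb P}(G)\quad\text{a.s.}$$
It remains to show that the outer terms agree; compare [3] for European claims.

Let $x>\lim_{\varepsilon\downarrow0}\pi_\varepsilon^{\mathbb P}(G)$. Choose strategies $H^n$ with capital $x$ and shortfall probabilities at most $2^{-n}$. We may assume that their positions lie in the linear span of $\operatorname{supp}\mathbb P-1$. By Borel–Cantelli, almost every path has no shortfall for all large $n$.

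We claim that $\sup_n|H^n_t|<\infty$ a.s. for each $t$. Suppose this holds at earlier dates, so that $W^n_{t-1}(h)$ is bounded for almost every $h$. If $H^n_t(h)$ were unbounded, a limiting direction would give a unit vector $e$ in that span with $e(r-1)\ge0$ a.s. This contradicts NA$(\mathbb P)$.

An a.s. bounded sequence of random vectors has forward convex combinations that converge a.s. [10, Chapter 1]. Applied to $(H^n_1,\dots,H^n_T)$, this yields a superhedge with capital $x$. ∎

*Proof of Corollary 3.4.* Form $M+2$ disjoint samples of size $n$. Let $\phi_j(\lambda)$ be the nested estimator for $G-\lambda F$ computed from the $j$-th sample. By (3.1), $\phi_j$ is a finite polyhedral convex function bounded below by $G_0$.

Apply Lemma A.1 to the epigraphs of these functions, and write $z_{-j}=(x_j,\lambda_j)$. For at least one $j$ we have $\phi_j(\lambda_j)\le x_j$. Choose the first such $j$. Start with $x_j$, hold $\lambda_j$, and follow the nested strategy computed from sample $j$.

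Theorem 3.2, applied along a deterministic minimising sequence of static positions, gives $x_j\le\inf_\lambda\pi^{\mathbb P}(G-\lambda F)$ a.s. For each fixed $j$, the position $\lambda_j$ is independent of sample $j$. Theorem 3.2 and a union bound over $j$ give the shortfall estimate. ∎

### A.3. Additional results and proofs for Section 4

The next lemma strengthens the bound in expectation from [1] so that we can take a maximum over $K^2$ pairs.

**Lemma A.3.** *Fix $f$, and let $F,F'$ be independent random sets as in Lemma A.2, each avoiding an i.i.d. sample of size $n$ from $\mathbb P$. For $K\ge2$,*
$$\mathbb E\big(n\mathbb P(F\cap F')-C_d\log K\big)^+\le C_dK^{-2}.$$

*Proof.* Put $\varphi(r)=\Pr(r\in F)$ and $\varphi'(r)=\Pr(r\in F')$. Integrating the tail bound in Lemma A.2 gives, for every Borel set $B$,
$$n\int_B\varphi\,d\mathbb P\le C_d\log(2+n\mathbb P(B))\le C_d\big(1+(n\mathbb P(B))^{1/3}\big).$$
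Taking $B=\{\varphi>a\}$ yields
$$n\mathbb P(\varphi>a)\le C_da^{-3/2},\qquad 0<a\le1,$$
and the same holds for $\varphi'$.

Now let $B=\{\varphi>K^{-4}\}\cup\{\varphi'>K^{-4}\}$. Then $n\mathbb P(B)\le C_dK^6$. A second integration of Lemma A.2 gives, for a large enough constant,
$$\mathbb E\big(n\mathbb P(F\cap B)-C_d\log K\big)^+\le K^{-2}.$$
Outside $B$ we use independence and $2\varphi\varphi'\le\varphi^2+\varphi'^2$ to get
$$\mathbb E\big[n\mathbb P((F\cap F')\setminus B)\big]=n\int_{B^c}\varphi\varphi'\,d\mathbb P\le\int_0^{K^{-4}}2a\,C_da^{-3/2}\,da\le C_dK^{-2}.$$
Adding the two estimates completes the proof. ∎

*Proof of Theorem 4.2.* We may assume $N\ge K^2T^6$. Let $W$ be the wealth of a superhedge. By (A.2) and backward induction, $W_{t+1}(h,\cdot)$ is feasible in (4.1) for all $h\in B_1\times\dots\times B_t$. Hence $\bar\pi_N(G)\le\pi^{\mathbb P}(G)$ a.s.

*Step 1: active accounts can afford their hedges.* Let $U_{t,(1)}\le\dots\le U_{t,(K)}$ be the ordered values $U^k_t(y_{1:t})$, $k\ge1$. Suppose that no $k$-breach with $k\ge1$ has occurred by date $t$. We claim that, before the retirements at that date,
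$$\text{the $i$-th poorest active account has wealth at least }U_{t,(i-s)}\text{ for all }i>s.\tag{A.4}$$

This holds at $t=0$. If it holds at $t$, then after the $2s$ retirements the $i$-th poorest active account has wealth at least
$$U_{t,(i+s)}=\ell_{(i+s)}(1)\ge\bar\ell_{(i)}(1),$$
by Lemma 4.1(b). Thus, whatever the next return, each active account has new wealth at least $\bar\ell^k(y_{t+1})$, where $\bar\ell^k$ is the function it follows.

Different accounts are assigned different indices $k$. So for $i>s$, the $i$-th poorest now has wealth at least
$$\bar\ell_{(i)}(y_{t+1})\ge\ell_{(i-s)}(y_{t+1}).$$
In the absence of a breach this is at least $U_{t+1,(i-s)}$, which proves (A.4).

*Step 2: three ways to fail.* The chosen account starts with wealth at least $U^0_0$, and $U^0\ge G$. A shortfall therefore requires one of the following events.

- $E_1$: the account is retired as one of the $2s$ poorest at some date, and a $0$-breach occurs at some step.
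- $E_2$: a $k$-breach with $k\ge1$ is followed by a $0$-breach at a later step.
- $E_3$: the account is active during some step and ends that step with wealth below $U^0$.

Given the data and the future path, at most $2sT\le K/T$ accounts are retired for being among the poorest. The chosen account is independent of both. Proposition 2.4 gives
$$\Pr(E_1)\le\frac1T\cdot\frac{(d+1)T}{L+1}\le\frac{2(d+1)T}N.$$

For $E_2$, note that $U^k_{t+1}(h,\cdot)$ is independent of $B_{t+1}$ for every fixed $h$ and every $0\le k\le K$. Apply Lemma A.2 with $u=C_d\log N$ and sum over the $K+1\le N$ indices. With probability at least $1-1/N$, all the conditional breach probabilities at $h$ are at most $u/L$. The future path visits a history where this fails with probability at most $T/N$. Conditioning successively at the two breach dates gives
$$\Pr(E_2)\le\frac TN+\frac{KT^2u^2}{L^2}\le\frac TN+C_d\frac{KT^4\log^2N}{N^2}\le C_d\frac TN,$$
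where we used $KT^3\le\sqrt N$.

For $E_3$, put
$$F^k(h)=\{r:U^0_{t+1}(h,r)>\ell^k_t(h;r)\}.$$
By Step 1 and Lemma 4.1(a), the event $E_3$ at step $t+1$ requires $y_{t+1}\in F^j(h)\cap F^k(h)$ for two distinct members of the account's current group, where $h=y_{1:t}$. This group is known before $y_{t+1}$ is drawn. The conditional probability is therefore at most
$$(2d+5)^2\max_{j\ne k}\mathbb P\big(F^j(h)\cap F^k(h)\big).$$

Fix $h$ and $j\ne k$. Condition on the blocks $B_1,\dots,B_T$ and on the observations common to $Z^j$ and $Z^k$. The function $f=U^0_{t+1}(h,\cdot)$ is then fixed, and the sets $F^j(h)$ and $F^k(h)$ are independent. By (4.1), each avoids its own remaining sample of size $n\ge N/16$. Applying Lemma A.3 and summing over pairs gives
$$\mathbb E\max_{j\ne k}\mathbb P\big(F^j(h)\cap F^k(h)\big)\le C_d\frac{\log K}N.$$
Since the future path is independent of the data, $\Pr(E_3)\le C_dT\log K/N$. Finally, $\log K\le C_d\log T$. ∎

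### A.4. Additional results and proofs for Section 5

*Proof of Theorem 5.1(ii).* By part (i), we may assume that $T$ exceeds a large universal constant. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform in $N$ and in $d\le T^{1/4}$.

*Step 1: the market.* Form $m=\lfloor d/2\rfloor$ pairs of assets $(a,+),(a,-)$, $1\le a\le m$. If $d$ is odd, the last asset is constant. Put
$$\tau=\lfloor T^{2/5}\rfloor,\qquad b=\lfloor T^{1/20}\rfloor,\qquad p=\min\Big\{\frac{\log b}{4N},\frac1{mT}\Big\},$$
$$\Lambda=2\cdot16^b,\qquad \Gamma=2(16^b\Lambda)^\tau,\qquad \eta=\frac1{8\tau\Gamma}.$$
We write returns as $r=1+X/2$ and positions as $H=2\psi$, so that the gain is $\psi X$. For integers $|j|\le b$ let
$$x_{a,j}=\frac{16^{-j}e_{a,+}+16^je_{a,-}}{16\Lambda-16^j-16^{-j}}.$$
For $\theta\in\{-b,\dots,b\}^m$, define $\mathbb P_\theta$ by the following table, where $i$ runs over the $2m$ paired assets.

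| Outcome | Value of $X$ | Probability |
|---|---|---|
| fall of asset $i$ | $-e_i$ | $w$ |
| tick of asset $i$ | $\eta e_i$ | $w$ |
| jump of asset $i$ | $e_i$ | $\tau p$ |
| shock $(a,j)$ with $j\ne\theta_a$ | $x_{a,j}$ | $p$ |

Jumps and shocks are called *rare*. Their total probability is $\rho=2m(\tau+b)p\le4\tau/T$. We set $w=(1-\rho)/(4m)$, so that $1/(8m)\le w\le1/(4m)$.

Each outcome concerns one pair, and each pair is concerned with probability $1/m$. Every outcome satisfies $\|X\|_1\le1$. The falls and ticks ensure NA$(\mathbb P_\theta)$.

*Step 2: the claim and its price.* Divide the first $S\tau$ steps into $S=\lfloor T/\tau\rfloor$ phases of length $\tau$. Phase $s$ has the stake
$$c_s=\big(2(\Gamma+1)(1+1/\eta)^\tau\big)^s.$$
At a step $t$ of this phase, let $\nu_i(t)$ count the falls of asset $i$ in the phase so far. Put
$$\nu(t)=\sum_i\nu_i(t),\qquad Y_t=\sum_a|\nu_{a,+}(t)-\nu_{a,-}(t)|,$$
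and define
$$G_t=\begin{cases}c_s&\text{if step $t$ is rare},\\ c_s-2c_s\Lambda^{\nu(t)}16^{bY_t}&\text{otherwise.}\end{cases}\tag{A.5}$$
In particular $G_t\ge c_s-\Gamma c_s$. Set $G_0=0$ and $G_t=-\Gamma c_S$ for $t>S\tau$. On paths containing a return that is not a fall, tick, jump or one of the $x_{a,j}$, set $G_t=0$. The claim does not depend on $\theta$.

During phase $s$ we call $D=c_s-W$ the *debt*. When $D>0$, we describe a position by
$$\lambda_i=\frac{D+\psi_i}{\Lambda D}.$$
Direct substitution gives three facts:

- A fall of asset $i$ multiplies the debt by $\Lambda\lambda_i$.
- A jump of asset $i$ clears the debt if and only if $\lambda_i\ge16^{-b}$.
- The shock $(a,j)$ clears the debt if and only if
$$16^{-j}\lambda_{a,+}+16^j\lambda_{a,-}\ge16.\tag{A.6}$$

An agent who knows $\theta$ can use $\lambda_{a,\pm}=16^{\pm\theta_a}$ while her debt is positive, and hold nothing otherwise. Every rare outcome possible under $\mathbb P_\theta$ then clears the debt, and ticks do not increase it. The falls multiply it by at most $\Lambda^{\nu(t)}16^{bY_t}$ in total.

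Starting from capital zero, she begins each phase with debt at most $2c_s$, because $c_s\ge\Gamma c_{s-1}$. She therefore meets (A.5) at all times. Hence $\pi^{\mathbb P_\theta}(G)=0$ for every $\theta$.

*Step 3: the risks taken by an arbitrary rule.* Fix an affordable rule. We may raise its capital to zero. Draw $\theta$ uniformly, and let $\varepsilon$ be the resulting shortfall probability. It suffices to prove $\varepsilon\ge mTp/36$, since $mTp\ge c\min\{1,dT\log T/N\}$.

Let $\mathcal F_t$ be generated by the data, the seed and $y_{1:t}$. Say that $\theta_a$ is *revealed* once all $2b$ possible shocks of pair $a$ have appeared, in the data or in the future path. Multinomial counts are negatively associated [11], so the probability that several of them are all positive is at most the product of the individual probabilities. Since $(1-p)^{N+T}\ge e^{-2}b^{-1/2}$, the probability that some $\theta_a$ is ever revealed is at most
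$$m\exp(-2e^{-2}\sqrt b)=o(1).$$

All parameters compatible with the observations have the same likelihood. Hence, until $\theta_a$ is revealed, its conditional law is uniform on at least two values. Every shock $(a,j)$, $|j|\le b$, then has conditional probability at least $p/2$ at the next step.

Consider step $t$ of phase $s$, with current debt $D$ and position $\psi$.

- A pair is *reckless* if a fall or tick of one of its assets would take the wealth below $c_s-\Gamma c_s$. Let $R_t$ be the number of reckless pairs.
- A pair is *naked* if $\psi_i<D$ for one of its assets. Let $M_t$ be the number of naked pairs.
- Let $k_{t,a}=\#\{|j|\le b:\psi x_{a,j}<D\}$ be the number of uninsured shocks of pair $a$, and put $k_t=\sum_ak_{t,a}$.

These quantities are $\mathcal F_{t-1}$-measurable. Let $\zeta\ge0$ be the first time at which there is a shortfall, or the outcome concerns a reckless pair, or some $\theta_a$ is revealed.

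On $\{\zeta\ge t\}$, the conditional probability of a shortfall at step $t$ is at least each of $wR_t$, $\tau pM_t$ and $pk_t/2$. Writing $\sum'$ for the sum over $1\le t\le\zeta\wedge S\tau$, we obtain
$$\mathbb E\sum\nolimits'R_t\le8m\varepsilon,\qquad \mathbb E\sum\nolimits'M_t\le\frac{\varepsilon}{\tau p},\qquad \mathbb E\sum\nolimits'k_t\le\frac{2\varepsilon}p.\tag{A.7}$$
An outcome concerns a reckless pair with conditional probability $R_t/m$. Therefore
$$\Pr(\zeta\le S\tau)\le9\varepsilon+o(1).\tag{A.8}$$

The positions in a pair that is not reckless satisfy $|\psi_i|\le(W_{t-1}+\Gamma c_s)/\eta$. For $t<\zeta$ it follows that
$$W_t+\Gamma c_s\le(1+1/\eta)(W_{t-1}+\Gamma c_s).$$
By induction and the choice of the stakes, on $\{\zeta>(s-1)\tau\}$ phase $s$ starts with wealth at most $c_s/2$. Its initial debt is then at least $c_s/2$.

*Step 4: growth of the debt within a phase.* Suppose $D>0$ and pair $a$ is not naked. Then $u_\pm=\log_{16}\lambda_{a,\pm}\ge-b$. Every integer $j$ with
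$$u_+-\tfrac34<j<\tfrac34-u_-$$
lies in $[-b,b]$ and violates (A.6), because both terms on its left are less than $8$. Counting these integers gives $k_{t,a}\ge\frac12-u_+-u_-$. Consequently,
$$\min\{u_+,b+1\}+\min\{u_-,b+1\}\ge\tfrac12-k_{t,a}.\tag{A.9}$$
Indeed, if either truncation takes effect, the left side is at least $1$.

Fix phase $s$ and put $t_0=(s-1)\tau$. If $\zeta\le t_0$, set $\zeta_s=t_0$. Otherwise let $\zeta_s$ be the minimum of $\zeta$, $s\tau$, and the first step of the phase whose outcome is rare or concerns a naked pair.

Every step $t_0<t<\zeta_s$ is a fall or tick in a pair that is neither naked nor reckless. While the debt is positive, such a fall at least doubles it. Such a tick reduces it by at most $\eta\Gamma c_s=c_s/(8\tau)$, since $\psi_i\le\Gamma c_s-D$. The debt thus stays above $c_s/4$ before $\zeta_s$. Each tick multiplies it by at least $1-1/(2\tau)$, and all the ticks together by at least $1/2$.

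For $t_0<t\le\zeta_s$, put $\xi_t=\min\{\log_{16}\lambda_i,b+1\}$ if step $t$ is a fall of an asset $i$ in a pair that is not naked, and $\xi_t=0$ otherwise. For $t_0<t<\zeta_s$ there is no shortfall, so
$$\frac{c_s}4\,\Lambda^{\nu(t)}\,16^{\xi_{t_0+1}+\dots+\xi_t}\ \le\ c_s-W_t\ \le\ 2c_s\Lambda^{\nu(t)}16^{bY_t}.$$
Taking logarithms and allowing $b+1$ for the last step, we get
$$\sum_{t_0<t\le\zeta_s}\xi_t\le b\max_{t_0<t\le s\tau}Y_t+b+2.$$
Each $\nu_{a,+}-\nu_{a,-}$ is a martingale with variance $2w\le1/(2m)$ per step. Doob's inequality gives $\mathbb E\max_tY_t\le\sqrt{2m\tau}$. Since $b\sqrt{m/\tau}\le CT^{-1/40}$, we conclude that
$$\mathbb E\sum_{t_0<t\le\zeta_s}\xi_t\le o(\tau).\tag{A.10}$$
On the other hand, (A.9) shows that on $\{t_0<t\le\zeta_s\}\in\mathcal F_{t-1}$,
$$\mathbb E[\xi_t\mid\mathcal F_{t-1}]\ge w\Big(\frac{m-M_t}2-k_t\Big).\tag{A.11}$$

*Step 5: conclusion.* Let
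$$\Theta=\mathbb E\sum_{s=1}^S\big(\zeta_s-(s-1)\tau\big).$$
Sum (A.10) and (A.11) over the phases. Using (A.7) and $w\ge1/(8m)$, we find
$$\Theta\le\frac{5\varepsilon}{mp}+o(S\tau).$$

A phase can have $\zeta_s<s\tau$ for three reasons. The first is $\zeta\le S\tau$, whose probability is bounded in (A.8). The second is a rare outcome in the phase, which has probability at most $\rho\tau\le4\tau^2/T=o(1)$. The third is an outcome concerning a naked pair at a step $t\le\zeta$. By (A.7), the expected total number of such steps is at most $\varepsilon/(m\tau p)$. Hence
$$\Theta\ge S\tau\big(1-9\varepsilon-o(1)\big)-\frac{\varepsilon}{mp}.$$
Combining the two bounds gives
$$S\tau\big(1-9\varepsilon-o(1)\big)\le\frac{6\varepsilon}{mp}.$$

If $\varepsilon\le1/36$, the left side is at least $T/4$ for large $T$, and so $\varepsilon\ge mTp/24$. Otherwise $\varepsilon>1/36\ge mTp/36$. In both cases $\varepsilon\ge mTp/36$, as required. ∎
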